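# A Short Correctness Proof for Bellman-Ford Pricing of Cycles and Short Chains in Barter Exchanges

Claude

*Autonomous unpublished manuscript*

## Abstract

Kidney exchanges arrange transplants in cycles of at most $L$ vertices and in altruist-initiated chains of at most $K$ vertices. Branch-and-price solvers for these markets repeatedly search for a cycle or chain of negative reduced weight. The main theorem of Plaut, Dickerson, and Sandholm (AAAI 2016) asserts that a loop-avoiding Bellman-Ford search finds one whenever one exists. The same authors later showed that this can fail for long chains. We give a short, self-contained proof for every choice of caps under which the theorem is true: for cycles under arbitrary caps, and for cycles and chains together when $K \le L+2$. The proof is a single induction along a smallest negative cycle. A variant of the known counterexample shows that the statement with chains is false whenever $K \ge L+3$.

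## 1 Introduction

Many patients who need a kidney have a willing donor with whom they are medically incompatible. A *kidney exchange* lets such patient-donor pairs trade donors, either around a cycle or along a chain begun by an altruist donor. Both kinds of trade are capped in length, yet there are often too many of them to list. Solvers based on *branch and price* therefore generate them on demand (Abraham, Blum, and Sandholm 2007). To certify optimality, such a solver needs a pricing routine that returns an improving cycle or chain whenever there is one.

Plaut, Dickerson, and Sandholm (2016a) price with a Bellman-Ford search that never extends a path to a vertex already on it. Their Theorem 2 asserts that this search returns a negative cycle if one exists, where cycles must respect the caps and chains are treated as cycles. Read with chains and unrestricted caps, that statement is false. Its authors later gave a counterexample, noting that the result for cycles stands and that their argument for chains assumes equal caps (Plaut, Dickerson, and Sandholm 2016b).

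In this paper, we give a simpler proof, for the same algorithm and for arbitrary real weights. We show that the algorithm succeeds whenever some negative cycle or chain respects its cap and has at most $L+2$ vertices. This yields the theorem for cycles under all caps. It also yields the theorem with chains for all $K \le L+2$, a range that includes equal caps and the fielded values $L=3$, $K=4$ reported in the original paper. We show that the statement with chains fails for every other choice of caps.

The proof rests on one observation. Follow a smallest negative cycle edge by edge. If the algorithm refuses one of these edges, then that edge would have closed a smaller cycle, whose weight is nonnegative. So the refusal costs nothing.

## 2 Preliminaries

An exchange is a directed graph $G=(V,E)$ whose vertices are partitioned into patient-donor pairs $P$ and altruists $A$. Edges represent possible transplants. No edge enters an altruist or joins a vertex to itself. For each $u \in P$ and $a \in A$ there is also a *dummy edge* $(u,a)$, which is not in $E$ and serves only to close a chain into a cycle. Appendix A treats the alternative convention in which dummy edges belong to $E$.

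Each edge has a *reduced weight* $w(u,v)$. In the application, this is the dual value $\delta_u$ of $u$ minus the value of the transplant, and a dummy edge leaving $u$ has reduced weight $\delta_u$. Our proofs allow any real weights. We set $w(u,v)=\infty$ if $(u,v)$ is neither an edge nor a dummy edge.

A *path* $(v_0,\ldots,v_{n-1})$ has distinct vertices and uses edges of $E$. For $n \ge 2$, adding an edge or dummy edge $(v_{n-1},v_0)$ gives the *cycle* $\langle v_0,\ldots,v_{n-1}\rangle$. This cycle is a *chain* if $v_0 \in A$; otherwise all its vertices are pairs. The weight $w(\cdot)$ of a path or cycle is the sum of the weights of its edges.

Fix a cycle cap $L \ge 2$ and a chain cap $K \ge 2$. A cycle of pairs is *legal* if it has at most $L$ vertices. A chain is *legal* if it has at most $K$ vertices, counting the altruist, as in the pseudocode of Plaut et al. (2016a). The *pricing problem* is to find a legal cycle of negative weight, of either kind, or to determine that there is none.

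## 3 Prior Approaches to the Pricing Problem

In this section, we review earlier analyses of pricing and the standard ideas on which our proof draws.

### Pricing in kidney exchange

Abraham et al. (2007) priced by depth-first search. Glorie, van de Klundert, and Wagelmans (2014) proposed Bellman-Ford search on reduced weights, and Plaut et al. (2016a) added the check that prevents loops. Dickerson et al. (2016) use the resulting routine to price cycles.

The proof of Plaut et al. (2016a) descends from a missed negative cycle to a smaller one. It passes to a cycle containing a shortest path and locates a vertex at which the search prefers another route. A recursive argument compares the numbers of vertices on the two routes. A separate claim about self-intersecting circuits is then applied repeatedly to extract a cycle. We keep their idea of looking at a smallest negative cycle, but need none of these steps.

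Plaut et al. (2016b) showed that pricing with chains is NP-complete when the chain cap is part of the input. They also gave an instance on which the algorithm fails, with $L=3$ and, in our convention, $K=6$. Arslan, Omer, and Yan (2024) identify conditions under which pricing takes polynomial time. Only the abstract of that article was available to us, so we have not compared proofs with it. The range $K \le L+2$ may well be among its conditions, and we claim no priority for that range.

### Negative cycles and Bellman-Ford

Negative cycles with the fewest edges have been studied in their own right (Orlin, Subramani, and Wojciechowski 2018; Karczmarz and Sankowski 2021). Two of our ingredients are textbook material: bounding distance labels by induction along a fixed path, and discarding a loop of nonnegative weight (Cormen et al. 2009). Huang, Jin, and Quanrud (2024, Lemma 3.1) use the latter in a closely related way for hop-bounded walks.

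The usual analysis of Bellman-Ford shows that step $i$ computes optimal walks with at most $i$ edges. In general, the loop check destroys this property. Our proof does not try to recover it, and never shows that a stored path is optimal.

## 4 Correctly Solving the Pricing Problem

We first state the algorithm, then show where it fails, and then prove that it succeeds under all remaining caps.

### Loop-avoiding Bellman-Ford

**Method of Plaut et al. (2016a).** The algorithm runs one search from each source $s \in V$. The search takes $N=L-1$ steps if $s \in P$, and $N=K-1$ steps if $s \in A$. After step $i$, each vertex $v$ stores at most one path $p_i(v)$ from $s$ to $v$. Its *distance* $d_i(v)$ is the weight of that path, or $\infty$ if it stores none.

1. At step $0$, the source stores $(s)$, of weight $0$. No other vertex stores a path.
2. At step $i=1,\ldots,N$, each vertex $v$ stores a lightest path among the following candidates, if there are any:
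   - its previous path $p_{i-1}(v)$;
   - each path $p_{i-1}(u)$ that does not contain $v$, extended by an edge $(u,v) \in E$.
3. For each $v \ne s$ with $d_N(v)+w(v,s)<0$, the search returns the cycle formed by $p_N(v)$ and $(v,s)$.

Ties may be broken arbitrarily. Appendix A matches this description to the original pseudocode.

The following example adapts that of Plaut et al. (2016b) to every $L$ and to transplants of unit value.

**Counterexample 1.** *Let $K \ge L+3$. Take one altruist $a$ and pairs $y,x_1,\ldots,x_{L+1}$. The edges are $(a,x_1)$, $(a,y)$, $(y,x_2)$, and those of the ring $\langle x_1,\ldots,x_{L+1}\rangle$. Every transplant has value $1$. Let $\delta_{x_1}=0$ and $\delta_y=\tfrac12$, and let all other dual values be $1$. Then there is a legal negative chain, but the algorithm returns nothing.*

Here $w(x_1,x_2)=-1$ and $w(y,x_2)=-\tfrac12$, and every other edge of $E$ has weight $0$. The chain $\langle a,y,x_2,\ldots,x_{L+1},x_1\rangle$ has $L+3$ vertices and weight $-\tfrac12$.

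The ring is the only cycle of pairs, and it has more than $L$ vertices, so searches from pairs return nothing. The search from $a$ stores $(a,x_1)$ and $(a,y)$ at step $1$. At step $2$, vertex $x_2$ prefers the route through $x_1$ to the route through $y$. Hence, for $2 \le j \le L+1$, step $j$ stores $(a,x_1,\ldots,x_j)$, of weight $-1$. The edge $(x_{L+1},x_1)$ is then refused, and no stored path changes again. Adding the dummy edge gives total weight $\tfrac12$ at $y$ and $0$ at every $x_j$, so this search also returns nothing.

### A short proof of correctness

Two facts can be read off the update rule.

- **(F1)** A path $p_i(v)$ has at most $i+1$ vertices, all distinct. This holds because each step appends at most one vertex, which is not yet on the path.
- **(F2)** Distances never increase, and every prefix of a stored path has itself been stored by that time. This holds because the previous path remains a candidate, and each new path extends a stored path by one edge.

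As in the original paper, Theorem 1 says that the output is valid, and Theorem 2 says that there is output.

**Theorem 1.** *Every cycle that the algorithm returns is legal and negative.*

*Proof.* By (F1), it has at most $N+1$ vertices, all distinct, and $N+1$ is the cap for its source. The final test checks that its weight is negative. □

**Theorem 2.** *If some legal negative cycle, possibly a chain, has at most $L+2$ vertices, then the algorithm returns a legal negative cycle.*

*Proof.* Let $c=\langle v_0,\ldots,v_{n-1}\rangle$ be a legal negative cycle with the fewest vertices, so $n \le L+2$. Consider the search from $v_0$, which takes $N \ge n-1$ steps. We show by induction that

$$d_i(v_i) \le \sum_{j=1}^{i} w(v_{j-1},v_j) \qquad (0 \le i \le n-1). \tag{1}$$

Both sides are $0$ when $i=0$. For $i \ge 1$, write $u=v_{i-1}$ and $v=v_i$. By the induction hypothesis, $p=p_{i-1}(u)$ exists, and it suffices to show that $d_i(v) \le w(p)+w(u,v)$.

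If $v$ is not on $p$, this is the update rule. Otherwise, $p$ followed by $(u,v)$ splits into the prefix $q$ of $p$ ending at $v$ and a cycle $\ell$ of pairs through $v$. By (F1), $p$ has at most $n-1$ vertices. Since $\ell$ omits the source, it has at most $n-2 \le L$ vertices. Thus $\ell$ is legal and smaller than $c$, so $w(\ell) \ge 0$. By (F2),

$$d_i(v) \le w(q) \le w(q)+w(\ell) = w(p)+w(u,v).$$

This proves (1). Since distances never increase, the case $i=n-1$ gives

$$d_N(v_{n-1})+w(v_{n-1},v_0) \le w(c) < 0.$$

So the search returns a cycle, which is legal and negative by Theorem 1. □

This settles both readings of the original statement.

**Corollary 1.** *Let $K,L \ge 2$.*

*(a) If there is a negative cycle of at most $L$ pairs, the algorithm returns such a cycle.*

*(b) The algorithm solves the pricing problem, chains included, on every input if and only if $K \le L+2$.*

*Proof.* Searches from pairs never leave $P$, so (a) is Theorem 2 applied to the subgraph induced by $P$. If $K \le L+2$, every legal cycle has at most $L+2$ vertices, and Theorems 1 and 2 give one direction of (b). Counterexample 1 gives the other. □

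## 5 Conclusions & Future Research

We proved by one induction that loop-avoiding Bellman-Ford correctly prices cycles under any caps, and cycles and chains together when $K \le L+2$. The proof also explains this threshold. A loop met while following a chain of $K$ vertices has at most $K-2$ vertices. When $K-2 \le L$, a negative loop of that size would itself be a smaller answer to the pricing problem.

For longer chains the guarantee is false, and an empty output from this algorithm does not certify optimality. It would be useful to know how often such failures occur on real exchange data when $K$ is only slightly above $L+2$.

## A Implementation Details

In this section, we match Section 4 to Algorithm 1 of Plaut et al. (2016a).

### The predecessor table

Algorithm 1 represents paths by time-stamped predecessors. At step $i$ it first copies $d_{i-1}(v)$ and $pred_{i-1}(v)$, which is our first candidate. It then scans each edge $(u,v)$ for which $v$ is absent from $\mathrm{TraversePreds}(u,pred,i-1)$. If that edge improves the distance, it records $pred_i(v)=(u,i-1)$. This entry encodes $p_{i-1}(u)$ extended by $(u,v)$, which is our second kind of candidate. By induction on $i$, the list $\mathrm{TraversePreds}(v,pred,i)$ is therefore $p_i(v)$ whenever $d_i(v)$ is finite. The source keeps distance $0$ and has no predecessor throughout.

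### Dummy edges

The pseudocode does not say whether dummy edges are scanned during the steps or used only in the final test. We took the second reading, under which every output is a single legal cycle of pairs or a single legal chain.

Under the first reading, a stored path may pass through altruists. Call a cycle legal if it has at most $L$ vertices, or if it contains an altruist and has at most $K$ vertices. No edge joins two altruists, so every cycle contains a pair. Each legal cycle can therefore be written starting from a source whose cap it respects. Theorems 1 and 2 then hold with the same proofs, except that $\ell$ may contain altruists; it is still legal because it has at most $L$ vertices.

If $L \le K$, a returned cycle containing altruists splits at its dummy edges into chains of at most $K$ vertices. With dummy weights $w(u,a)=\delta_u$, the weights of these chains sum to that of the cycle, so one of them is negative.

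Counterexample 1 also applies under this reading. All its negative cycles have more than $L$ vertices, so searches from pairs still return nothing. In the search from $a$, every dummy edge leads back to the source and is refused during the steps.
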